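\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large Simultaneous games with mutual oracles:}

\medskip
{\Large Equilibrium outcomes and tournaments}

\bigskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
In the Oracle Games of Young and Belmonte, one player buys a chance of being told the action that her opponent will actually play. Giving such an oracle to every player appears circular. We consider all lotteries over message rules that are \emph{consistent}, meaning that no choice of strategies leads to a contradiction, and we determine the Nash equilibrium outcomes that they produce in any finite game. A distribution of actions is attainable exactly when it can be coupled with a random tournament on the players so that each player is deterred by her out-neighbors. Private suggestions, together with reports that are either true or withheld, are enough. Mediated sequential play corresponds to transitive tournaments, so mutual oracles add nothing to it when there are two players. With three players they can sustain full cooperation in a dilemma where sequential play sustains none. We also find the largest response rate, conditional on the play, at which every $n$-player oracle outcome can still be obtained sequentially. It has order $(\log n)/n$ for general games and tends to $1/2$ for polymatrix games. For the wider class of oracles that are consistent only on average, we characterize the attainable pure profiles of every finite game and all outcomes of polymatrix games.
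\end{abstract}

\section{Introduction}

Advance knowledge of a rival's move is valuable, and there is seldom a reason why only one side should seek it. Firms spy on each other, and software agents can be inspected or simulated by the same third party. Mutual foreknowledge is nevertheless hard to model. What one player is told changes what she does, which changes what the others should have been told.

For this reason, models of acquiring information about a simultaneous move are usually one-sided. \citet{solan} let one player buy a noisy signal of the other's strategy, and \citet{kovarik} let one player pay to simulate the other. In the Oracle Games of \citet{young}, a player who pays $x$ learns her opponent's realized action with probability $I(x)$, and otherwise hears nothing. Young and Belmonte close with the problem of making their model symmetric. They observe that a second oracle seems impossible, because somebody has to commit first, and they suggest having the players bid for access instead. This raises two questions. In what ways can all players have oracles on each other? And which equilibria result?

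When the players act one after another, the answer is known. Private signals that do not depend on actions produce the correlated equilibria of \citet{aumann}. If the order of moves and the information about earlier moves may also vary, the outcomes are those of a mediator who visits the players in a hidden random order \citep{salcedo,doval}; see \citet{makris} for multi-stage base games. At the other extreme, players who can condition on each other's entire contingent plans obtain folk theorems \citep{tennenholtz,kalai}. An oracle of the Young--Belmonte kind lies in between. It knows in advance what will be played, but that is all it uses.

Information structures of this intermediate kind need not have any order of moves. \citet{witsenhausen} gave a three-agent example in which every strategy profile has a unique outcome although no agent is first. \citet{heymann} call such structures playable and make them the basis of games in product form. The same objects appear in physics as process functions \citep{bw,bcrwz}. There they are studied through their fixed points \citep{dourdent} and through communication tasks that the parties try to win together \citep{bgr}. Acyclic digraphs describe what a fixed causal order can achieve in certain such tasks \citep{mobius}. To our knowledge, the equilibrium outcomes that these structures allow among self-interested players have not been determined.

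We determine them here for every finite game. The answer is that \emph{the hidden order of moves is replaced by a hidden tournament}. Of any two players, at most one can react to a deviation by the other. This is the only restriction that consistency places on equilibrium outcomes, and in particular the relation need not be transitive. The obstacle found by Young and Belmonte is therefore real for two players, and a lottery over who is informed is the best possible remedy. With three or more players, everybody can be watched at once.

Section 2 gives two examples and the definitions. Section 3 collects the basic properties of consistent rules and builds one from any oriented graph. Section 4 proves the characterization and applies it to networks of interaction, credible threats and paid access. Section 5 finds how often an oracle must respond before it can do something that sequential play cannot. Section 6 treats a weaker notion of consistency.

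\section{Preliminary Considerations}

\subsection{Motivating Example 1}

Consider matching pennies:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{Heads} & \multicolumn{1}{c}{Tails}\\ \cline{2-3}
Heads & $1,-1$ & $-1,1$\\ \cline{2-3}
Tails & $-1,1$ & $1,-1$\\ \cline{2-3}
\end{tabular}
\end{center}
Suppose each player is told the other's realized action. The first plans to copy what she hears, and the second plans to do the opposite. No pair of actions agrees with both plans, so the two oracles cannot both respond truthfully.

A longer ring does not help by itself. If each of several players is always told her neighbor's action, one of them can plan to negate while the rest copy, and the contradiction returns. The way out is to let the oracle's decision to speak depend on the actions.

\subsection{Motivating Example 2}

Three players sit in a ring, with indices taken modulo 3. Each may \emph{give} or \emph{keep}. If player $i+1$ gives, she pays 3 and player $i$ receives 4. Keeping is strictly dominant, while universal giving pays 1 to everybody. In Lemma \ref{ring} we show that nobody ever gives in equilibrium when the players move one at a time, however the order is randomized and whatever they are told about earlier moves.

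Now introduce an oracle with the following symmetric rule:
\begin{quote}
Tell player $i+1$ that ``$i$ keeps and $i+2$ gives'' whenever this is true of the realized actions. Otherwise say nothing to her.
\end{quote}
Following \citet{young}, call the action that a player will take if the oracle is silent her \emph{tentative} action. The rule resolves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
Tentative keepers & none or all & $\{1\}$ or $\{1,2\}$ & $\{2\}$ or $\{2,3\}$ & $\{3\}$ or $\{3,1\}$\\ \hline
Informed player & nobody & 2 & 3 & 1
\end{tabular}
\end{center}
The informed player may change her mind as she likes. The statement made to her concerns only the other two, so it remains true. The three possible statements exclude one another, so the other two remain false. No strategy profile leads to a contradiction.

Let every player give unless the oracle speaks to her. Then all give. If $i$ decides to keep, $i+1$ is certain to be told and keeps as well, so the payoff of $i$ falls from 1 to 0. This threat is credible, since keeping is the informed player's strict best response to what she has learned. Full cooperation is thus an equilibrium.

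Up to relabeling, this rule is the example of \citet{witsenhausen}. It was found again by Ara\'ujo and Feix and published by \citet{bw}. Our aim is to identify everything that rules of this kind can achieve.

\subsection{General Definitions for Mutual Oracles}

Let $G$ be a game with players $N=\{1,\dots,n\}$, $n\ge2$, finite action sets $A_i$, and payoffs $u_i$ defined on $A=\prod_iA_i$. Give each player a finite set $M_i$ of messages. A \emph{rule} is a map $w:A\to\prod_iM_i$, where $w_i(a)$ is what player $i$ is told when the realized profile is $a$. A pure strategy is a map $f_i:M_i\to A_i$.

\begin{Definition}
A \emph{play} of the strategy profile $f$ under the rule $w$ is a profile $a\in A$ with $a_i=f_i(w_i(a))$ for all $i$. The rule is \emph{consistent} if every $f$ has at least one play.
\end{Definition}

We will see that the play is then unique.

\begin{Definition}
An \emph{oracle} is a finite lottery over consistent rules with common message sets. The players know the lottery and choose strategies, possibly mixed, without seeing which rule is drawn. They receive the payoffs of the play. The \emph{outcome} of a Nash equilibrium of this game is the distribution of the play. We write $\Or(G)$ for the set of outcomes obtained from all oracles.
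\end{Definition}

For a fixed payment $x$, the oracle of Young and Belmonte is a lottery over two rules. With probability $I(x)$ one player's message is the other's action, and otherwise both messages are constant. One-sided noisy signals and correlation devices are also oracles, since the noise can be made part of the lottery.

A rule is \emph{sequential} if it comes from a procedure that calls on each player once, choosing the next player and her message as a function of the actions taken so far. Sequential rules are consistent. We write $\Sq(G)\subseteq\Or(G)$ for the outcomes of lotteries over sequential rules. These are the Nash outcomes of game trees with chance moves in which each player chooses her action once.

An \emph{oriented graph} $R$ assigns to each player a set $R(i)\subseteq N\setminus\{i\}$, in such a way that $j\in R(i)$ and $i\in R(j)$ never both hold. We think of $R(i)$ as the players who watch $i$. It is a \emph{tournament} if exactly one of the two holds for every pair. A \emph{linear order} is identified with the transitive tournament in which $R(i)$ consists of the players after $i$.

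For $a\in A$, $b\in A_i$ and $W\subseteq N\setminus\{i\}$, define
\begin{align*}
g_i(b,a)&=u_i(b,a_{-i})-u_i(a),\\
L_i(b,a,W)&=u_i(b,a_{-i})-\min\{u_i(c): c_i=b,\ c_k=a_k\text{ for all }k\notin W\cup\{i\}\}.
\end{align*}
Thus $g_i$ is the gain from an unnoticed deviation to $b$, and $L_i$ is the largest loss that the players in $W$ can then inflict. The loss is zero for $W=\emptyset$ and is nondecreasing in $W$.

\begin{Definition}
A random pair $(a,R)$, consisting of an action profile and an oriented graph, is \emph{deterrent} if
\begin{equation}\label{det}
\E\Big[\one{a_i=s}\,\big(L_i(b,a,R(i))-g_i(b,a)\big)\Big]\ \ge\ 0
\qquad\text{for all $i$ and all $s,b\in A_i$.}
\end{equation}
\end{Definition}

\noindent\textbf{Remarks:}

1) If $R$ is always empty, (\ref{det}) is the definition of correlated equilibrium.

2) A deterrent pair remains deterrent when $R$ is enlarged to another oriented graph. In particular, $R$ can always be completed to a tournament.

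\section{Fundamental Properties of Mutual Oracles}

The facts in the first proposition are known for process functions \citep{bcrwz,dourdent}. We include the short proof.

\begin{Proposition}\label{basic}
Let $w$ be consistent.
\begin{enumerate}
\item Every strategy profile has exactly one play.
\item For any profiles $c\ne c'$ there is a player $k$ with $c_k\ne c'_k$ and $w_k(c)=w_k(c')$.
\item Given the strategies of the others, the message that a player receives does not depend on her own strategy.
\end{enumerate}
\end{Proposition}

\pf Choose $f$ uniformly at random. Each $a\in A$ is a play with probability $\prod_i|A_i|^{-1}$, so the mean number of plays is 1. The number is always at least 1, so it always equals 1.

If part 2 failed for $c$ and $c'$, the requirements $f_k(w_k(c))=c_k$ and $f_k(w_k(c'))=c'_k$ would be compatible for every $k$. Some $f$ would then have two plays.

For part 3, let $c\neq c'$ be the plays of two profiles that differ only in the strategy of $i$. Any other player who gets the same message in both takes the same action in both. Hence the player $k$ of part 2 is $i$, and $w_i(c)=w_i(c')$. \epf

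Part 3 means that nobody faces a Newcomb problem. A player cannot influence what she is told, so a strategy that is optimal in advance remains optimal after each message that arrives with positive probability.

Consistent rules also describe an oracle that knows the strategies, for instance because it can simulate the players. Such an oracle is a map $\Phi$ from pure strategy profiles to message profiles. Say that $\Phi$ \emph{ignores unplayed choices} if $\Phi(f')=\Phi(f)$ whenever $f'_i(\Phi_i(f))=f_i(\Phi_i(f))$ for all $i$.

\begin{Proposition}\label{predictor}
The map $\Phi$ ignores unplayed choices if and only if there is a consistent rule $w$ such that $\Phi(f)=w(a)$ for every $f$, where $a$ is the play of $f$.
\end{Proposition}

\pf Suppose $\Phi$ ignores unplayed choices. Let $w(c)$ be its value when each player $i$ uses the constant strategy $c_i$. Given $f$, put $a_i=f_i(\Phi_i(f))$. The constant strategies $a_i$ agree with $f$ at the messages $\Phi(f)$, so $w(a)=\Phi(f)$, and $a$ is a play of $f$. Conversely, if $f'$ agrees with $f$ at the messages of the play of $f$, then that profile is also the play of $f'$. \epf

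We next construct the rules that will turn out to be sufficient. Fix $a\in A$ and an oriented graph $R$. For $c\in A$ let $D(c)=\{k:c_k\neq a_k\}$ be the set of deviators. Say that $i$ is \emph{exposed} at $c$ if
\begin{equation}\label{exposed}
i\in D(c)\subseteq\{i\}\cup R(i),
\end{equation}
that is, if $i$ deviates and is watched by every other deviator. Two exposed players would watch each other, so there is at most one.

The rule $w^{a,R}$ always sends player $j$ the \emph{suggestion} $a_j$. If some $i$ is exposed at $c$ and $j\in R(i)$, it also sends her the \emph{report} $(a,R,i,c_i)$. A report states correctly the realized action of every player outside $R(i)$. For a directed cycle and binary actions, this is the rule of Example 2 and its extension to longer cycles by \citet{agb}.

\begin{Proposition}\label{construct}
Given $f$, let $d_j$ be the action that $f_j$ prescribes for the suggestion $a_j$ with no report. If nobody is exposed at the tentative profile $d$, then $d$ is a play of $f$ under $w^{a,R}$. If $i$ is exposed at $d$, a play is obtained from $d$ by letting the members of $R(i)$ respond to the report $(a,R,i,d_i)$. Hence $w^{a,R}$ is consistent. It is constant if $R$ is empty, and sequential if $R$ is a linear order.
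\end{Proposition}

\pf If nobody is exposed at $d$, no report is sent at $d$, so $d$ is a play. Otherwise let $c$ be the profile described. Condition (\ref{exposed}) for player $i$ involves only coordinates outside $R(i)$, where $c$ and $d$ agree. So $i$ is exposed at $c$, she is the only exposed player, and $c_i=d_i$. Therefore $w^{a,R}(c)=w^{a,R}(d)$, and $c$ consists of the responses to these messages.

If $R$ is empty, no report is ever delivered. If $R$ is a linear order, the exposed player is the first deviator and the report goes to the later players. The rule can then be carried out by calling on the players in that order. \epf

\section{Main Results}

\begin{Theorem}\label{main}
Let $G$ be a finite game and $\mu$ a distribution on $A$.
\begin{enumerate}
\item $\mu\in\Or(G)$ if and only if there is a deterrent pair $(a,T)$ in which $a$ has distribution $\mu$ and $T$ is a tournament. In that case $\mu$ is the outcome of a pure equilibrium under a lottery over the rules $w^{a,T}$.
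\item $\mu\in\Sq(G)$ if and only if there is such a pair in which $T$ is a linear order.
\end{enumerate}
In particular, $\Or(G)$ is a polytope.
\end{Theorem}

Part 2 is the complete-information, Nash equilibrium form of the characterizations of \citet{salcedo} and \citet{doval}. It is included for comparison. The proof consists of two lemmas. The first extracts an oriented graph from an arbitrary consistent rule.

Let $w$ be consistent and let $a$ be the play of $f$. Write $a^{i,b}$ for the play when $f_i$ is replaced by the constant strategy $b$. The \emph{reaction graph} of $(w,f)$ is given by
$$
R(i)=\{j\ne i:\ a^{i,b}_j\ne a_j\text{ for some }b\in A_i\}.
$$
It records indirect reactions, passed on through other players, as well as direct ones.

\begin{Lemma}\label{nec}
The reaction graph is oriented. It is empty if $w$ is constant, and contained in a linear order if $w$ is sequential. If $w$ is drawn from an oracle and $f$ from an equilibrium, then $(a,R)$ is deterrent.
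\end{Lemma}

\pf Suppose $j\in R(i)$ and $i\in R(j)$. Choose $c=a^{i,b}$ and $c'=a^{j,b'}$ with $c_j\ne a_j$ and $c'_i\ne a_i$. Player $j$ uses $f_j$ in both $a$ and $c$, so $w_j(c)\ne w_j(a)$. By Proposition \ref{basic}(3), $w_j(c')=w_j(a)$. Thus $w_j(c)\neq w_j(c')$, and in the same way $w_i(c)\ne w_i(c')$. In particular $c\ne c'$.

Now take the player $k$ of Proposition \ref{basic}(2), who gets the same message at $c$ and $c'$ but acts differently. We have just seen that $k$ is neither $i$ nor $j$. But every other player uses the same strategy in $c$ and $c'$, which is a contradiction. So $R$ is oriented.

If $w$ is constant, nobody reacts. If $w$ is sequential, order the players as they are called in the play $a$. A change of strategy by $i$ does not affect those called before her, so $R$ is contained in this order.

For the last claim fix $i,s,b$. Let player $i$ modify whichever $f_i$ she has drawn by playing $b$ wherever $f_i$ prescribes $s$. If $a_i\ne s$, then $a$ is still the play. If $a_i=s$, the new play is $a^{i,b}$, because $w_i(a^{i,b})=w_i(a)$ and the modified strategy answers this message with $b$. The modification is not profitable, so
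$$
\E\big[\one{a_i=s}\,(u_i(a)-u_i(a^{i,b}))\big]\ge0 .
$$
The profile $a^{i,b}$ agrees with $(b,a_{-i})$ outside $R(i)$. Hence $u_i(a^{i,b})\ge u_i(b,a_{-i})-L_i(b,a,R(i))$, and (\ref{det}) follows. \epf

\begin{Lemma}\label{suf}
Let $(a,R)$ be deterrent. Under the oracle that draws $(a,R)$ and uses $w^{a,R}$, there is a pure equilibrium whose play is $a$.
\end{Lemma}

\pf For each possible report $(a,R,i,b)$, fix a profile attaining the minimum in $L_i(b,a,R(i))$. Let each player follow her suggestion when she gets no report, and play her coordinate of this profile when she gets one. By Proposition \ref{construct} the play is $a$.

Suppose $i$ uses another pure strategy, which answers the suggestion $s$ without a report by $h(s)$. If $h(a_i)=a_i$, the play is unchanged. If $h(a_i)=b\ne a_i$, then $i$ is the only tentative deviator, so she is exposed. By Proposition \ref{construct} her payoff is $u_i(b,a_{-i})-L_i(b,a,R(i))$. Her expected gain is therefore
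$$
\sum_{s:\,h(s)\ne s}\E\Big[\one{a_i=s}\big(g_i(h(s),a)-L_i(h(s),a,R(i))\big)\Big],
$$
which is at most zero by (\ref{det}). \epf

\noindent\textbf{Proof of Theorem \ref{main}:} For necessity, apply Lemma \ref{nec} and complete the reaction graph to a tournament, or to a linear order in the sequential case. Sufficiency follows from Lemma \ref{suf} and Proposition \ref{construct}. The distributions of deterrent pairs $(a,T)$ are cut out of a simplex by finitely many linear inequalities, and $\Or(G)$ is a linear image of this set. \epf

Every tournament on two players is a linear order. So in two-player games, any outcome of a mutual oracle can be obtained by a hidden lottery over which player is watched. To see when larger games behave differently, we return to Example 2. The \emph{ring game} of length $\ell\geq 2$ has players indexed modulo $\ell$ and payoffs
$$
u_i(a)=(\ell+1)\,\one{i+1\text{ gives}}-\ell\,\one{i\text{ gives}} .
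$$

\begin{Lemma}\label{ring}
In the ring game, the only outcome in $\Sq(G)$ is that everybody keeps. If $\ell\ge3$, universal giving belongs to $\Or(G)$.
\end{Lemma}

\pf For a player $i$ who gives at $a$ and considers keeping,
$$
L_i-g_i=(\ell+1)\,\one{i+1\text{ gives and }i+1\in R(i)}-\ell .
$$
Suppose $R$ is a linear order and $k\ge1$ players give. The indicator is zero for the last giver, so the sum over all givers is at most $(\ell+1)(k-1)-\ell k=k-\ell-1<0$. Adding the inequalities (\ref{det}) over $i$ shows that $k=0$ with probability one. If $\ell\ge3$, then $R(i)=\{i+1\}$ is an oriented graph, and at universal giving $L_i-g_i=1$ for every $i$. \epf

Let $H$ be a directed graph on $N$ without loops, in which opposite arcs are allowed. We say that $G$ is a game \emph{on $H$} if each $u_i$ depends only on the actions of $i$ and of her out-neighbors $H(i)$. Call $\mu$ \emph{individually rational} if
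$$
\E_\mu[u_i(a)\mid a_i=s]\ \ge\ \max_{b\in A_i}\ \min_{c_{-i}}\ u_i(b,c_{-i})
$$
for every $i$ and every action $s$ that she plays with positive probability.

\begin{Theorem}\label{network}
\begin{enumerate}
\item $\Or(G)=\Sq(G)$ for every finite game on $H$ if and only if $H$ has no directed cycle through three or more distinct players.
\item $\Or(G)$ is the set of individually rational distributions for every finite game on $H$ if and only if $H$ has no directed cycle of length two.
\end{enumerate}
Here cycles are simple, so they do not repeat a player.
\end{Theorem}

\pf In a game on $H$ we have $L_i(b,a,W)=L_i(b,a,W\cap H(i))$. If $H$ has no cycle of length three or more, then $T\cap H$ is acyclic for every tournament $T$. It is therefore contained in a linear order, which deters at least as well as $T$. If $H$ has such a cycle, place the ring game on it, give the remaining players a single action and zero payoff, and apply Lemma \ref{ring}. This proves part 1.

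For part 2, note that
$$
L_i(b,a,W)-g_i(b,a)\le u_i(a)-\min_{c_{-i}}u_i(b,c_{-i}),
$$
with equality when $W\supseteq H(i)$. So every outcome is individually rational. If $H$ has no 2-cycle, the converse follows by taking $R=H$. If $H$ has a 2-cycle, place the ring game of length 2 on it. Mutual giving is individually rational. By part 1 applied to that 2-cycle, and by Lemma \ref{ring}, it is not an outcome. \epf

The characterization is especially simple for \emph{polymatrix} games, in which $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$. These include all two-player games. Here
\begin{equation}\label{add}
L_i(b,a,W)=\sum_{j\in W}L_{ij}(b,a_j),\qquad L_{ij}(b,t)=u_{ij}(b,t)-\min_{t'}u_{ij}(b,t').
\end{equation}
The pairs of players can be oriented independently. So a pure profile $a$ belongs to $\Or(G)$ exactly when there are response probabilities $I_{ij}\ge0$ with
$$
I_{ij}+I_{ji}\le1\quad\text{for all }i\neq j,\qquad \sum_{j\ne i}I_{ij}L_{ij}(b,a_j)\ge g_i(b,a)\quad\text{for all }i,b.
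$$
This is a linear program in $n(n-1)$ variables. For sequential play, the numbers $I_{ij}$ must instead be the precedence probabilities of a random linear order.

\medskip

The punishments in Lemma \ref{suf} need not be credible. Say that an equilibrium has \emph{no surprises} if every message in every $M_i$ is received with positive probability. Each player then acts optimally after every message, with beliefs given by Bayes' rule. This is the analogue of the self-contained equilibria of \citet{doval}.

\begin{Proposition}\label{credible}
Let $C_j$ be the set of actions that $j$ plays with positive probability under $\mu$. Then $\mu$ is the outcome of an equilibrium with no surprises under some oracle if and only if the condition of Theorem \ref{main}(1) holds with the minimum in $L_i(b,a,W)$ restricted to profiles with $c_j\in C_j$ for $j\in W$.
\end{Proposition}

\pf By Proposition \ref{basic}(3), the message of $j$ is independent of the strategy $f_j$ that she draws. With no surprises, every value of every $f_j$ in the support of her mixed strategy therefore lies in $C_j$. So $a^{i,b}_j\in C_j$ for $j\ne i$, and the proof of Lemma \ref{nec} gives (\ref{det}) for the restricted loss. This loss is still nondecreasing in $W$, so we may complete $R$ to a tournament.

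Conversely, carry out Lemma \ref{suf} with the restricted minimizers, keeping only messages that some rule in the lottery can send. The equilibrium strategies $f_j$ take values in $C_j$. Replace each rule $w$ by $f\circ w$, with message sets $C_j$. A play of $h$ under $f\circ w$ is the same as a play of $h\circ f$ under $w$. So the new rules are consistent, and obeying the message is an equilibrium with outcome $\mu$. It has no surprises. \epf

We can also restore the payments. In a \emph{market}, each player privately chooses a payment $x_i$ from a finite set along with her strategy. The payment is subtracted from her payoff, and the oracle used may depend on all the payments in any way. Let $v_i=\min_{\rho}\max_b u_i(b,\rho)$, where $\rho$ ranges over distributions on $A_{-i}$.

\begin{Proposition}\label{market}
In every equilibrium of every market, the distribution of actions lies in $\Or(G)$. Conversely, suppose $\mu\in\Or(G)$ and $0<x_i\le \E_\mu u_i-v_i$ for all $i$. Then there is a market, in which a player who pays nothing is told nothing, that has an equilibrium with payments $x_i$ and outcome $\mu$.
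\end{Proposition}

\pf The deviations used in Lemma \ref{nec} can be made without changing any payment, so that proof applies as it stands. For the converse, let $i$ choose between paying $0$ and $x_i$. If all pay, use the oracle and strategies of Lemma \ref{suf}. If only $i$ fails to pay, send the others suggestions drawn from a distribution attaining $v_i$, which they follow. In the remaining cases send nothing. A player who does not pay gets at most $v_i$. \epf

Thus no such scheme of prices or sealed bids for access enlarges the set of outcomes.

\section{Rare Information}

The oracle of \citet{young} responds only some of the time. We now ask how responsive a mutual oracle must be to produce an outcome that is not sequential. The \emph{response rate} of an equilibrium is
$$
\max_c\ \Pr(\text{the rule drawn is not constant}\mid\text{the play is }c),
$$
where $c$ ranges over the profiles played with positive probability. For a pure outcome, it is simply the probability that the oracle pays any attention to the actions.

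For a tournament $T$, let
\begin{align*}
\kappa(T)&=\max\ \min_i\ \Pr(i\text{ precedes every member of }T(i)),\\
\lambda(T)&=\max\ \min_{i,\ j\in T(i)}\ \Pr(i\text{ precedes }j),
\end{align*}
where the maxima are over distributions on linear orders of $N$. Let $\kappa_n$ and $\lambda_n$ be the minima of these numbers over all tournaments on $n$ players.

\begin{Theorem}\label{rare}
\begin{enumerate}
\item In a finite $n$-player game, every equilibrium with response rate at most $\kappa_n$ has its outcome in $\Sq(G)$. For each $I\in(\kappa_n,1]$, some $n$-player game has an equilibrium with response rate $I$ whose outcome is not in $\Sq(G)$.
\item The same two statements hold for polymatrix games, with $\lambda_n$ in place of $\kappa_n$.
\item We have $\kappa_2=\lambda_2=1$ and $\kappa_3=\lambda_3=2/3$. As $n\to\infty$,
$$
(1-o(1))\frac{\log_2n}{n}\le\kappa_n\le\frac{2\log_2n+1}{n},\qquad \lambda_n=\frac12+\Theta(n^{-1/2}).
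$$
\end{enumerate}
\end{Theorem}

\pf \emph{Part 1.} Take the deterrent pair $(a,R)$ of Lemma \ref{nec}, and let $B$ be the event that the rule is not constant. Outside $B$ the graph $R$ is empty. Given $a$, draw $R'$ from the conditional distribution of $R$ given $a$ and $B$, taking $R'$ empty if $\Pr(B\mid a)=0$. Complete $R'$ to a tournament $T$, and draw a linear order $Q$ from a distribution attaining $\kappa(T)$. Conditionally on $a$ and $R'$, each $i$ has $Q(i)\supseteq R'(i)$ with probability at least $\kappa_n\ge\Pr(B\mid a)$. Hence
\begin{align*}
\E[L_i(b,a,Q(i))\mid a]&\ \ge\ \Pr(B\mid a)\,\E[L_i(b,a,R'(i))\mid a]\\
&\ =\ \E[L_i(b,a,R(i))\mid a].
\end{align*}
So $(a,Q)$ is deterrent, and the outcome is sequential.

For sharpness, take $T$ with $\kappa(T)=\kappa_n<I$. Each player gives or keeps. Put $u_i=0$ if $T(i)$ is empty, and otherwise
$$
u_i=\one{\text{some member of $T(i)$ gives}}-I\cdot\one{i\text{ gives}} .
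$$
At universal giving, a player with $T(i)\neq\emptyset$ gains $I$ by keeping. The loss that $W$ can inflict on her is 1 if $W\supseteq T(i)$, and 0 otherwise. Let $R=T$ with probability $I$, and let $R$ be empty otherwise. This pair is deterrent, and Lemma \ref{suf} gives an equilibrium with response rate $I$. A deterrent linear order would have to place each $i$ before all of $T(i)$ with probability at least $I>\kappa(T)$, which is impossible.

\emph{Part 2.} Repeat the first argument with a distribution attaining $\lambda(T)$. By (\ref{add}), the displayed inequality now needs only that each $j\in R'(i)$ lies in $Q(i)$ with probability at least $\lambda_n$.

For sharpness, take $T$ with $\lambda(T)=\lambda_n<I$, and let $A_i=\{0,p\}\cup T(i)$. The actions $0$ and $p$ pay nothing. The action $j\in T(i)$ pays $I-\one{a_j=p}$. This is a polymatrix game. At the profile $(0,\dots,0)$, the deviation $j$ gains $I$ and has loss $\one{j\in W}$. The same random graph $R$ is deterrent, while a deterrent linear order would give $\lambda(T)\ge I$.

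\emph{Part 3.} For transitive $T$ both quantities equal 1, which settles $n=2$. For the 3-cycle, a linear order agrees with at most two of the three arcs, and a uniformly chosen rotation agrees with each with probability $2/3$.

The bounds on $\kappa_n$ use the classical estimates for transitive subtournaments \citep{erdos}. In any linear order, the players $i$ who precede all of $T(i)$ form a transitive subtournament. In a uniformly random tournament, the expected number of transitive $k$-sets is at most $n^k2^{-k(k-1)/2}$, which is less than 1 when $k>2\log_2n+1$. So some $T$ has no transitive set of more than $2\log_2n+1$ players. For this $T$ we get $n\kappa(T)\le2\log_2n+1$.

In the other direction, every tournament on $k$ players has a transitive set of size at least $\log_2(k+1)$. This follows by induction, using a player with at least $(k-1)/2$ out-neighbors. Remove such sets until fewer than $n/(\log_2n)^2$ players remain, and split the remainder into singletons. This partitions $N$ into at most $(1+o(1))\,n/\log_2n$ transitive sets. Choose one of them uniformly and place it first, in its own order. Each of its members $i$ then precedes all of $T(i)$, which gives the lower bound.

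Finally, \citet{alon} proved that there is an absolute constant $\gamma>0$ such that every oriented graph on $n$ vertices has a family of linear orders in which each arc points forward in a fraction at least $\frac12+\gamma n^{-1/2}$ of the orders. He also showed that this is best possible up to the value of $\gamma$. This is the stated estimate for $\lambda_n$. \epf

When punishments add up across opponents, a hidden order of moves can therefore imitate any oracle with response rate at most one half. When punishment requires joint action, an oracle that responds a vanishing fraction of the time can already exceed every sequential arrangement.

\section{Consistency on Average}

So far each realization of the oracle's lottery has been required to be consistent. A weaker requirement is the probabilistic form of Proposition \ref{predictor}: the probability of sending the messages $m$ should depend only on the actions that would answer $m$.

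Accordingly, a \emph{kernel} is an array $P(m\mid c)\ge0$, indexed by message profiles $m$ and action profiles $c$, such that
$$
\sum_mP(m\mid f(m))=1\qquad\text{for every pure strategy profile }f .
$$
Under $f$, the messages $m$ and actions $f(m)$ occur with probability $P(m\mid f(m))$. Kernels are the logically consistent classical processes of \citet{bw}. Every oracle gives a kernel, namely $P(m\mid c)=\Pr(w(c)=m)$, and Baumeler and Wolf showed that with three parties there are others. With two parties, kernels are known to be compatible with a causal order \citep{ocb}. Let $\Kr(G)\supseteq\Or(G)$ be the set of equilibrium outcomes of all kernels.

\begin{Theorem}\label{kernel}
Let $G$ be a finite game.
\begin{enumerate}
\item If $G$ is a polymatrix game, then $\Kr(G)=\Or(G)$.
\item A pure profile $a$ belongs to $\Kr(G)$ if and only if there are random sets $W_{i,b}\subseteq N\setminus\{i\}$, one for each $i$ and $b\ne a_i$, such that $\E L_i(b,a,W_{i,b})\ge g_i(b,a)$ and
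\begin{equation}\label{clique}
\sum_{i\in D(c)}\Pr\big(D(c)\subseteq\{i\}\cup W_{i,c_i}\big)\le1\qquad\text{for every }c\in A,
\end{equation}
where $D(c)=\{k:c_k\ne a_k\}$.
\item There is a three-player game with $\Kr(G)\ne\Or(G)$.
\end{enumerate}
\end{Theorem}

In an oriented graph at most one player is exposed at any profile. Condition (\ref{clique}) asks only that this hold in expectation.

\medskip
\pf We first reduce to the case in which messages are recommended actions. Given a kernel $P_0$ and an equilibrium with outcome $\mu$, set
$$
P(r\mid c)=\E_f\sum_{m:\,f(m)=r}P_0(m\mid c)\qquad (r,c\in A),
$$
where $f$ is drawn from the equilibrium. A profile $h$ of maps $h_i:A_i\to A_i$ has the same effect under $P$ as $h\circ f$ has under $P_0$. So $P$ is a kernel, obedience is an equilibrium, and $P(r\mid r)=\mu(r)$.

Write $\mu_i$ and $\mu_{ij}$ for the marginals of $\mu$. Let $h_i^{s,b}$ be the strategy that plays $b$ when told $s$ and otherwise obeys. If $i$ uses it while the others obey, each $r$ with $r_i\ne s$ keeps its probability $\mu(r)$. Therefore
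\begin{align}
\sum_{r:\,r_i=s}P(r\mid b,r_{-i})&=\mu_i(s),\label{mass}\\
\sum_{r:\,r_i=s}P(r\mid b,r_{-i})\,u_i(b,r_{-i})&\le\sum_{r:\,r_i=s}\mu(r)u_i(r).\label{obey}
\end{align}

\emph{Part 1.} Let $\nu^b_{ij}(s,t)$ be the sum of $P(r\mid b,r_{-i})$ over all $r$ with $r_i=s$ and $r_j=t$. Suppose $i$ uses $h_i^{s,b}$, $j$ uses $h_j^{t,b'}$, and the rest obey. Then
\begin{align*}
\Pr(r_i\ne s,\ r_j\ne t)&=1-\mu_i(s)-\mu_j(t)+\mu_{ij}(s,t),\\
\Pr(r_i=s,\ r_j\ne t)&=\mu_i(s)-\nu^b_{ij}(s,t),\\
\Pr(r_i\ne s,\ r_j=t)&=\mu_j(t)-\nu^{b'}_{ji}(t,s).
\end{align*}
These sum to at most 1, so $\nu^b_{ij}(s,t)+\nu^{b'}_{ji}(t,s)\ge\mu_{ij}(s,t)$ for all $b,b'$. Put
$$
e_{ij}(s,t)=\max_b\big(\mu_{ij}(s,t)-\nu^b_{ij}(s,t)\big).
$$
The choice $b=s$ shows that $e_{ij}(s,t)\ge0$, and the previous inequality gives $e_{ij}(s,t)+e_{ji}(t,s)\le\mu_{ij}(s,t)$. We can therefore draw $a$ from $\mu$, and then draw an oriented graph in which $j\in R(i)$ with probability $e_{ij}(a_i,a_j)/\mu_{ij}(a_i,a_j)$. By (\ref{add}),
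\begin{align*}
\E[\one{a_i=s}L_i(b,a,R(i))]&=\sum_{j\ne i}\sum_te_{ij}(s,t)L_{ij}(b,t)\\
&\ge\sum_{j\ne i}\sum_t\big(\mu_{ij}(s,t)-\nu^b_{ij}(s,t)\big)L_{ij}(b,t)\\
&=\sum_{j\ne i}\sum_t\big(\mu_{ij}(s,t)-\nu^b_{ij}(s,t)\big)u_{ij}(b,t)\\
&\ge\E[\one{a_i=s}g_i(b,a)].
\end{align*}
The third line uses (\ref{mass}) and the fourth uses (\ref{obey}). So $(a,R)$ is deterrent and $\mu\in\Or(G)$.

\emph{Part 2.} Let $\mu$ be concentrated on $a$. By (\ref{mass}), the numbers $P(r\mid b,r_{-i})$ with $r_i=a_i$ form a probability distribution. Let $W_{i,b}=D(r)$ for $r$ drawn from it. Since $u_i(b,r_{-i})\ge u_i(b,a_{-i})-L_i(b,a,D(r))$, inequality (\ref{obey}) gives $\E L_i(b,a,W_{i,b})\ge g_i(b,a)$.

Now fix $c$. Let each $i\in D(c)$ use $h_i^{a_i,c_i}$, and let the rest obey. For $i\in D(c)$, consider the event that $r_i=a_i$ while $r_j\ne a_j$ for every other $j\in D(c)$. On this event only $i$ disobeys, so its probability is the $i$th term of (\ref{clique}). These events are disjoint, which proves (\ref{clique}).

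Conversely, given the sets $W_{i,b}$, define a distribution $P(\cdot\mid c)$ for each $c$ as follows. For each $i\in D(c)$ and each $W\subseteq N\setminus\{i\}$ with $D(c)\subseteq\{i\}\cup W$, with probability $\Pr(W_{i,c_i}=W)$ send the report $(i,c_i,W)$ to the members of $W$ and nothing to the others. With the remaining probability, which is nonnegative by (\ref{clique}), send nothing to anybody.

Let $f$ have tentative profile $d$. If $m$ carries a report to a nonempty set $W$, then $P(m\mid c)$ depends only on the coordinates of $c$ outside $W$, and there $f(m)$ agrees with $d$. If $m$ is entirely silent, then $f(m)=d$. So $P(m\mid f(m))=P(m\mid d)$ for all $m$, and $P$ is a kernel.

Let each player $j$ choose $a_j$ after silence, and her part of a fixed minimizer for $L_i(b,a,W)$ after the report $(i,b,W)$. The outcome is $a$. A player $i$ whose tentative action is $b\ne a_i$ hears nothing and is reported to $W_{i,b}$. Her expected gain is $g_i(b,a)-\E L_i(b,a,W_{i,b})\le0$.

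\emph{Part 3.} Let each of three players have actions $0,p,\alpha,\beta$. The actions $0$ and $p$ pay nothing. The action $\alpha$ pays 1 if neither opponent plays $p$, and 0 otherwise. The action $\beta$ pays $-2$ if both opponents play $p$, and 1 otherwise. At $a=(0,0,0)$ both $\alpha$ and $\beta$ gain 1, with losses $\one{W\ne\emptyset}$ and $3\cdot\one{|W|=2}$ respectively.

To deter $\alpha$, a random tournament must always give every player a watcher. It is then always a 3-cycle, and $\beta$ is not deterred. So $a\notin\Or(G)$. On the other hand, let $W_{i,p}$ be empty and let $W_{i,\alpha}$ be one opponent chosen uniformly. Let $W_{i,\beta}$ consist of both opponents with probability $1/3$ and be empty otherwise. Every deviation is deterred. Each term of (\ref{clique}) is at most $1/|D(c)|$, so $a\in\Kr(G)$. \epf

\section{Conclusion}

Oracles can be made mutual, and Theorem \ref{main} describes the outcomes that result. Correlation devices, sequential mediators and consistent oracles all obey the inequalities (\ref{det}). They differ only in the graph of who can react to whom, which is empty in the first case, a linear order in the second, and a tournament in the third. Once private suggestions are available, reports that are true or withheld achieve every outcome of any lottery over consistent rules.

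A rule that is not sequential cannot be operated by someone who only observes moves as they are made. It requires advance knowledge of choices, of the kind that Young and Belmonte attribute to their oracle. The rules $w^{a,T}$ need little of it, since they can be run from the players' tentative actions alone. This may be realistic for software agents that can be simulated once before they act.

Three questions remain open. For kernels, we have no combinatorial description of the mixed outcomes of games that are not polymatrix. Proposition \ref{credible} treats credibility by excluding surprises, and does not cover refinements that allow messages off the equilibrium path. Finally, the constant in $\kappa_n=\Theta((\log n)/n)$ is determined here only up to a factor of two.

\begin{thebibliography}{99}

\bibitem[Alon(2002)]{alon} Alon, N. (2002). Voting paradoxes and digraphs realizations. \emph{Advances in Applied Mathematics} 29, 126--135.

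\bibitem[Ara\'ujo et al.(2017)]{agb} Ara\'ujo, M., Gu\'erin, P.~A., and Baumeler, \"A. (2017). Quantum computation with indefinite causal structures. \emph{Physical Review A} 96, 052315.

\bibitem[Aumann(1974)]{aumann} Aumann, R.~J. (1974). Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics} 1, 67--96.

\bibitem[Baumeler et al.(2019)]{bcrwz} Baumeler, \"A., Costa, F., Ralph, T.~C., Wolf, S., and Zych, M. (2019). Reversible time travel with freedom of choice. \emph{Classical and Quantum Gravity} 36, 224002.

\bibitem[Baumeler et al.(2022)]{bgr} Baumeler, \"A., Gilani, A.~S., and Rashid, J. (2022). Unlimited non-causal correlations and their relation to non-locality. \emph{Quantum} 6, 673.

\bibitem[Baumeler and Wolf(2016)]{bw} Baumeler, \"A., and Wolf, S. (2016). The space of logically consistent classical processes without causal order. \emph{New Journal of Physics} 18, 013036.

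\bibitem[Dourdent et al.(2026)]{dourdent} Dourdent, H., Leitherer, A., Boghiu, E.-C., Simonov, K., Kunjwal, R., and Ac\'in, A. (2026). What makes a causal loop consistent? arXiv:2609.39735.

\bibitem[Doval and Ely(2020)]{doval} Doval, L., and Ely, J.~C. (2020). Sequential information design. \emph{Econometrica} 88, 2575--2608.

\bibitem[Erd\H{o}s and Moser(1964)]{erdos} Erd\H{o}s, P., and Moser, L. (1964). On the representation of directed graphs as unions of orderings. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 9, 125--132.

\bibitem[Heymann et al.(2022)]{heymann} Heymann, B., De Lara, M., and Chancelier, J.-P. (2022). Kuhn's equivalence theorem for games in product form. \emph{Games and Economic Behavior} 135, 220--240.

\bibitem[Kalai et al.(2010)]{kalai} Kalai, A.~T., Kalai, E., Lehrer, E., and Samet, D. (2010). A commitment folk theorem. \emph{Games and Economic Behavior} 69, 127--137.

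\bibitem[Kova\v{r}\'ik et al.(2023)]{kovarik} Kova\v{r}\'ik, V., Oesterheld, C., and Conitzer, V. (2023). Game theory with simulation of other players. \emph{Proceedings of IJCAI 2023}. arXiv:2305.11261.

\bibitem[Makris and Renou(2023)]{makris} Makris, M., and Renou, L. (2023). Information design in multistage games. \emph{Theoretical Economics} 18, 1475--1509.

\bibitem[Oreshkov et al.(2012)]{ocb} Oreshkov, O., Costa, F., and Brukner, \v{C}. (2012). Quantum correlations with no causal order. \emph{Nature Communications} 3, 1092.

\bibitem[Salcedo(2017)]{salcedo} Salcedo, B. (2017). Interdependent choices. Working paper.

\bibitem[Solan and Yariv(2004)]{solan} Solan, E., and Yariv, L. (2004). Games with espionage. \emph{Games and Economic Behavior} 47, 172--199.

\bibitem[Tennenholtz(2004)]{tennenholtz} Tennenholtz, M. (2004). Program equilibrium. \emph{Games and Economic Behavior} 49, 363--373.

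\bibitem[Tselentis and Baumeler(2023)]{mobius} Tselentis, E.-E., and Baumeler, \"A. (2023). The M\"obius game and other Bell tests for relativity. arXiv:2309.15752.

\bibitem[Witsenhausen(1971)]{witsenhausen} Witsenhausen, H.~S. (1971). On information structures, feedback and causality. \emph{SIAM Journal on Control} 9, 149--160.

\bibitem[Young and Belmonte(2020)]{young} Young, M.~J., and Belmonte, A. (2020). Simultaneous games with purchase of randomly supplied perfect information: Oracle Games. arXiv:2002.08309.

\end{thebibliography}

\end{document}
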